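\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\KL{\mathrm{KL}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\D{\mathcal{D}}
\def\dd{\mathrm{d}}
\def\td{\mathrm{td}}
\def\Der{\mathrm{Der}}
\def\tc{\tilde{c}}
\def\tg{\tilde{g}}

\title{On the non-existence of closed forms for Jeffreys centroids,\\ and the arity of implicit exp-log functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Jeffreys centroid of positive histograms has a closed form in the Lambert $W$ function, but the centroid of frequency histograms is computed iteratively.
We prove that it has no closed form, even if new special functions are invented for the purpose.
Allow all algebraic functions, quadratures and linear differential equations, together with {\em arbitrary} smooth functions of $r$ variables.
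We show that a finite formula for the centroid with $d$ bins exists if and only if $r\geq 2d-2$.
We then determine the least such $r$ for {\em every} function defined implicitly by exponentials and logarithms, and characterize those that can be expressed with $W$.
Finally, we show that the Chernoff information and the capacity of a binary-input channel both need exactly $r=2d-4$ on $d\geq 3$ letters.
\end{abstract}

\section{Introduction: Motivation and prior work}

\subsection{Motivation: Closed forms for histogram centroids}

Clustering histograms under the Jeffreys divergence
$J(p,q)=\KL(p:q)+\KL(q:p)=\sum_{i=1}^d (p^i-q^i)\log\frac{p^i}{q^i}$
requires minimizing $\sum_{j=1}^n\pi_jJ(h_j,c)$ over $c$ at each update of each cluster.
Superscripts index bins, subscripts index histograms, and the positive weights $\pi_j$ sum to one.
Let $a^i=\sum_j\pi_jh_j^i$, $g^i=\prod_j(h_j^i)^{\pi_j}$ and $\tg=g/\sum_ig^i$.

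Nielsen~\cite{N13} found that the minimizer over the positive orthant is $c^i=a^i/W(ea^i/g^i)$.
For frequency histograms, which lie in the open probability simplex $\Delta_d$, the minimizer $\tc\in\Delta_d$ satisfies
\begin{equation}\label{eq:kkt}
\log\frac{\tc^i}{\tg^i}+1-\frac{a^i}{\tc^i}+\lambda=0,
\qquad\mbox{that is,}\qquad
\tc^i=\frac{a^i}{W(e^{\lambda+1}a^i/\tg^i)},
\end{equation}
and the multiplier $\lambda$ is found numerically.
Can some special function remove this last scalar search?

To cover all candidates at once, we use a generous notion of formula.
An {\em $r$-formula} on an open set of $\mathbb{R}^N$ is a finite list of complex-valued $C^\infty$ functions.
It starts with the coordinates $x_1,\ldots,x_N$, and each further term is of one of three kinds:
\begin{itemize}
\item[(A)] A root of a polynomial whose coefficients are complex polynomials in earlier terms, and whose leading coefficient vanishes nowhere.
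\item[(L)] A partial derivative of an earlier term, or an entry of a vector $Y$ with $\partial_sY=B_sY$ for $1\leq s\leq N$, where the entries of the matrices $B_s$ are earlier terms.
\item[(S)] A function $\varphi(v_1,\ldots,v_r)$ of earlier terms, where $\varphi$ is any holomorphic function, or any $C^\infty$ function if the $v_j$ are real.
\end{itemize}
The {\em arity} of an analytic function is the least $r$ such that it occurs in an $r$-formula on some non-empty open subset of its domain.

Already $0$-formulas contain the elementary and Liouvillian functions, and holonomic ({\it e.g.}, hypergeometric) functions of any number of variables away from their singular loci.
The $1$-formulas add $W$, $\Gamma$, $\zeta$, and every other smooth function of one variable.
Thus the positive centroid has arity at most $1$.
The frequency centroid is a smooth function of $(a,\tg)\in\Delta_d\times\Delta_d$, so its arity is at most $2d-2$.

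\subsection{Prior work and contributions}

Iterative algorithms for $\tc$ were given by Veldhuis~\cite{Ve}, by Nielsen and Nock~\cite{NN}, and in~\cite{N13}.
The lack of a formula also motivates the proxy centers of~\cite{N24}.
To our knowledge, the impossibility of a formula had not been proved.

Unsolvability in finite terms goes back to Liouville, who showed that the equations of Lambert and Kepler have no elementary solutions; see~\cite{Kh,KMZ} for monodromy methods.
Closest to our methods is the work of Jaoui and Kirby~\cite{JK}.
They prove that an implicit exp-log function is elementary as soon as it solves a differential equation with elementary coefficients that is internal to the constants, for example a linear one.
Our results in arity $0$ are of this known type.
These works do not admit arbitrary special functions.

Superpositions of arbitrary functions are the subject of Hilbert's thirteenth problem~\cite{Vi}.
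Continuous functions of one variable and addition represent all continuous functions on a cube~\cite{Ko}, so (S) must require some regularity.
Ostrowski~\cite{Os} proved that $\sum_n x^n/n^y$ is not a superposition of algebraic functions and analytic functions of one variable, by showing that it satisfies no algebraic differential equation.
That argument cannot apply to $\tc$, which is differentially algebraic.
Stepanova~\cite{St} constructed differentially algebraic functions of infinite complexity in the model of Beloshapka~\cite{Be}, where addition and analytic functions of one variable are allowed.

Our tools are the differential forms of Ax~\cite{Ax} and Rosenlicht~\cite{Ro}.
The decomposition into simple systems is taken from the predimension calculus of Zilber~\cite{Zi} and Kirby~\cite{Ki}.
We attach a {\em rank} to each simple system and show that it equals the number of variables required.
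The idea is that $\varphi(v_1,\ldots,v_r)$ is constant along the level sets of $v$, whatever $\varphi$ is.
It can therefore help only if the system acquires an algebraic first integral along these sets, and we determine when that can happen.

The paper is organized as follows.
Section~\ref{sec:simple} treats simple systems (Theorem~\ref{th:simple}).
Section~\ref{sec:jeffreys} proves that the Jeffreys frequency centroid has arity exactly $2d-2$ (Theorem~\ref{th:jeffreys}).
Section~\ref{sec:general} gives the arity of every implicit exp-log function (Theorem~\ref{th:general}) and a criterion for solvability with $W$ (Theorem~\ref{th:lambert}).
Section~\ref{sec:appl} deals with Chernoff information and channel capacity (Theorem~\ref{th:appl}), and Section~\ref{sec:concl} concludes.

\section{Simple exponential systems\label{sec:simple}}

\subsection{Notation and classical facts}

All fields have characteristic zero. We write $\overline{L}$ for algebraic closure, $\td$ for transcendence degree, and $\Omega_{L/K}$ for K\"ahler differentials.
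Two extensions of $K$ are {\em free} if they are algebraically independent over $K$. If $K$ is algebraically closed, they are then linearly disjoint.
For fields $K\subset L$ stable under a derivation, $K$ and the constants of $L$ are linearly disjoint over the constants of $K$~\cite{Kol}.

Fix a connected open set of $\mathbb{R}^N$ and a point $x_0$ in it.
Let $\F$ be the algebraic closure of the fraction field of $\C[[x-x_0]]$.
It carries the derivations $\partial_1,\ldots,\partial_N$, whose common constants are $\C$.
Taylor expansion maps smooth functions to $\F$, respects sums, products and derivatives, and is injective on analytic functions.
Relations among analytic functions thus do not depend on $x_0$, which we may place in the domain of any given formula.
A {\em base field} is an algebraically closed field $K$ with $\C(x)\subset K\subset\F$ that is stable under all $\partial_s$.
We put $\Der(K)=K\partial_1+\cdots+K\partial_N$.

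We use two published results.

\medskip\noindent{\bf Rosenlicht's lemma}~\cite[Prop.~4]{Ro}.
{\em If $\kappa_1,\ldots,\kappa_s\in K$ are $\Q$-linearly independent and $\sum_l\kappa_l\,\dd\zeta_l/\zeta_l=\dd v$ in $\Omega_{L/K}$, then $v$ and all $\zeta_l$ are algebraic over $K$.}

\medskip\noindent{\bf Ax's theorem}~\cite{Ax}.
{\em If analytic functions $u_1,\ldots,u_m$ are $\Q$-linearly independent modulo constants, then $\td(\C(x,u,e^u)/\C(x))\geq m$.}\footnote{Ax's bound is $\td(\C(u,e^u)/\C)\geq m+\mathrm{rank}(\partial_su_i)$. Apply it to $u$ together with generic constant multiples of $x_1,\ldots,x_N$.}

\medskip
Let $K$ be algebraically closed, and let $u,z$ be $m$-tuples in an extension, with all $z_i\neq0$. Put
$$
M=\overline{K(u,z)},\qquad \omega_i=\frac{\dd z_i}{z_i}-\dd u_i\in\Omega_{M/K},\qquad z^\nu=\prod_iz_i^{\nu_i}\quad(\nu\in\Z^m).
$$
A derivation $\delta$ that preserves $K$ acts on differentials over $K$ by the Lie derivative $L_\delta(f\,\dd y)=\delta f\,\dd y+f\,\dd\delta y$.
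We have $L_\delta\omega_i=\dd(\delta z_i/z_i-\delta u_i)$.
The next lemma is the core of Ax's argument.

\begin{lemma}\label{lem:ax}
Let $K$ be a base field and let $u,z\in\F^m$ satisfy $\partial_sz_i=z_i\partial_su_i$ for all $s,i$.
If the $\omega_i$ are linearly dependent in $\Omega_{\F/K}$, then $z^\nu\in K$ for some non-zero $\nu\in\Z^m$.
\end{lemma}

\begin{proof}
Take a shortest relation $\sum b_i\omega_i=0$ with one coefficient equal to $1$.
Applying the $L_{\partial_s}$ shows that $b\in\C^m$.
Write $b=\sum_l\kappa_l\nu_l$ with non-zero $\nu_l\in\Z^m$ and $\Q$-independent $\kappa_l$, and apply Rosenlicht's lemma.
\end{proof}

We call $(u,z)$ a {\em system} over $K$ if the $\omega_i$ span $\Omega_{M/K}$.
Equivalently, it is a zero of $m$ polynomials $P_j\in K[U,Z]$ at which $\det(\partial P_j/\partial U_i+Z_i\,\partial P_j/\partial Z_i)\neq0$.
A derivation $D$ with $Dz_i=z_iDu_i$ is then determined on $M$ by its restriction to $K$, and it preserves $M$ if it preserves $K$.

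The system is {\em simple} if $\td(M/K)=m\geq1$ and
\begin{equation}\label{eq:simple}
\td\big(K(\nu\cdot u,\,z^\nu:\nu\in\Lambda)/K\big)>\mathrm{rank}\,\Lambda
\quad\mbox{for all subgroups $\Lambda\subset\Z^m$ with $0<\mathrm{rank}\,\Lambda<m$.}
\end{equation}
The $\omega_i$ then form a basis of $\Omega_{M/K}$.
When $K$ is a base field, $u$ is analytic and $z=e^u$, we speak of the system $u$.
Its {\em rank} $\rho$ is the codimension in $\Der(K)$ of
$$
\D_u=\{D\in\Der(K): Du\in K^m\}.
$$
Equivalently, $\rho$ is the dimension of the $K$-span of $\partial_1u,\ldots,\partial_Nu$ in $(M/K)^m$.
By linear disjointness, simplicity and rank are unchanged when $K$ is replaced by an algebraically closed extension that is free from $M$.

\subsection{Algebraic first integrals}

In this subsection, $(u,z)$ is a simple system over an algebraically closed field $K$, and $D$ is a derivation of $M$ with $DK\subset K$ and $Dz_i=z_iDu_i$.
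Let $F$ and $k$ be the fields of $D$-constants of $M$ and of $K$. Both are algebraically closed.

\begin{lemma}\label{lem:count}
Let $\Lambda=\{\nu\in\Z^m:D(\nu\cdot u)\in K\}$. Then $\td(F/k)\leq\mathrm{rank}\,\Lambda$.
\end{lemma}

\begin{proof}
Let $t_1,\ldots,t_s$ be a transcendence basis of $F/k$.
By linear disjointness it is a transcendence basis of $K'=\overline{KF}$ over $K$.
So the $\dd t_j$ are a basis of the $M$-span $E$ of $\dd F$ in $\Omega_{M/K}$.

{\em Step 1: $E$ is defined over $k$ in the basis $\omega$.}
Let $\delta_1,\ldots,\delta_m$ be the $K$-linear derivations of $M$ dual to $\omega_1,\ldots,\omega_m$.
The bracket $[D,\delta_j]$ is $K$-linear, and $\omega_i$ takes on it the value
$$
D(\delta_jz_i/z_i-\delta_ju_i)-\delta_j(Dz_i/z_i-Du_i)=0 .
$$
Hence $[D,\delta_j]=0$ and $\delta_jF\subset F$.
So $E$ is stable under $L_D$ and all $L_{\delta_j}$.
These operators kill the $\omega_i$, and thus act coordinatewise in that basis.
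Applied to a row of the reduced echelon basis of $E$, each yields an element of $E$ with zero pivot coordinates, which must be zero.
The entries of the rows are therefore killed by all $\delta_j$ and by $D$, so they lie in $k$.

{\em Step 2: Each row lies in the $k$-span of $\Lambda$.}
Write a row as $b=\sum_l\kappa_l\nu_l$, with $\nu_l\in\Z^m$ and $\Q$-independent $\kappa_l\in k$. The corresponding form is
$$
\theta=\sum_l\kappa_l\frac{\dd\zeta_l}{\zeta_l}-\dd v,\qquad \zeta_l=z^{\nu_l},\quad v=b\cdot u .
$$
It vanishes in $\Omega_{M/K'}$, so $\zeta_l,v\in K'$ by Rosenlicht's lemma.
We may thus work in $\Omega_{K'/K}\subset\Omega_{M/K}$.
Since $L_D$ kills $\theta$ and the $\dd t_j$, we have $\theta\in\sum_jF\,\dd t_j$.

Let $G$ be the group of automorphisms of $K'$ that fix $F$ pointwise and map $K$ onto $K$.
We claim that its fixed field $F'$ equals $F$.
As $G$ contains $\mathrm{Gal}(K'/KF)$, we have $F'\subset KF$.
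By linear disjointness every automorphism of $K/k$ extends to an element of $G$, and the fixed field of $\mathrm{Aut}(K/k)$ is $k$.
Applying $G$ to a shortest $K$-linear relation among elements of $F'$ shows that $K$ and $F'$ are linearly disjoint over $k$.
Together with $F\subset F'\subset KF$, this gives $F'=F$.

The group $G$ acts on $\Omega_{K'/K}$ and fixes $\theta$. For $\sigma\in G$ we get
$$
\sum_l\kappa_l\frac{\dd(\sigma\zeta_l/\zeta_l)}{\sigma\zeta_l/\zeta_l}=\dd(\sigma v-v),
$$
so $\sigma\zeta_l/\zeta_l\in K$ by Rosenlicht's lemma.
Thus $G$ fixes each $\dd\zeta_l/\zeta_l$, whose coordinates in the basis $\dd t_j$ must lie in $F'=F$.
It follows that $0=L_D(\dd\zeta_l/\zeta_l)=\dd(D(\nu_l\cdot u))$, that is, $\nu_l\in\Lambda$.
The $s$ independent rows therefore lie in the $k$-span of $\Lambda$.
\end{proof}

\begin{lemma}\label{lem:noconst}
If $Du\notin K^m$, then $F=k$.
\end{lemma}

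\begin{proof}
The group $\Lambda$ has rank $s<m$. If $s=0$, Lemma~\ref{lem:count} gives the result.
Otherwise take a basis $\nu_1,\ldots,\nu_s$ of $\Lambda$, and adjoin to $M$ indeterminates $\tau_l,y_l$ with $D\tau_l=Dy_l/y_l=D(\nu_l\cdot u)$.
The field $K_1=\overline{K(\tau,y)}$ is $D$-stable and free from $M$.
So the system is simple over $K_1$, with the same group $\Lambda$.
The elements $\nu_l\cdot u-\tau_l$ and $z^{\nu_l}/y_l$ are constants, and by Eq.~\ref{eq:simple} their transcendence degree over $K_1$ exceeds $s$.
This contradicts Lemma~\ref{lem:count} over $K_1$.
\end{proof}

\subsection{The rank is the number of variables}

An extension of base fields $K\subset K'$ is an {\em $r$-step} if $K'=\overline{K(\mathcal{Y})}$, for a set $\mathcal{Y}$ of finite vectors with the following property.
There is a subspace $\D\subset\Der(K)$ of codimension at most $r$ such that, for all $D\in\D$ and $Y\in\mathcal{Y}$, we have $DY=BY$ for some matrix $B$ over $K$.
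An {\em $r$-tower} over $K$ is a field reached from $K$ by finitely many $r$-steps.
Adjoining the same vectors to a larger base field again gives an $r$-step. So any two $r$-towers over $K$ lie in a third.

\begin{lemma}\label{lem:tower}
For any base field $K$, the Taylor series at $x_0$ of the terms of an $r$-formula defined near $x_0$ lie in an $r$-tower over $K$.
\end{lemma}

\begin{proof}
Rule (A) and differentiation do not leave a base field, and a linear system in (L) is a $0$-step.
For (S), adjoin the Taylor series of $(\partial^\beta\varphi)(v)$ for all multi-indices $\beta$ and take the algebraic closure.
By the chain rule this is a base field, and the new generators are killed by every $D$ with $Dv_1=\cdots=Dv_r=0$.
\end{proof}

Finitely many elements algebraic over analytic functions can be realized as analytic functions on a smaller open set, and so can their logarithms.
When constructing formulas, we shrink the domain in this way without comment.

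We can now prove the first theorem.

\begin{theorem}\label{th:simple}
Let $u$ be a simple system of rank $\rho$ over a base field $K$.
\begin{itemize}
\item[(i)] If $r<\rho$, every $r$-tower over $K$ is free from $M$ over $K$. In particular it contains no element of $M\setminus K$.
\item[(ii)] If $K$ is algebraic over a field generated by analytic functions, then on some open set $u$ is given by a $\rho$-formula that starts from finitely many elements of $K$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Free extensions preserve simplicity and rank, so it suffices to treat one step.
Since $r<\rho$, its subspace $\D$ contains some $D$ with $Du\notin K^m$.
Freeness can be tested on finitely many vectors of $\mathcal{Y}$, which we stack into one vector $Y$ with $DY=BY$.

Adjoin to $\F$ a square matrix $\Phi$ of indeterminates with $D\Phi=B\Phi$. Put $K_1=\overline{K(\Phi)}$ and $M_1=\overline{K_1(u,z)}$.
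As $K_1$ is free from $M$, the system is simple over $K_1$ and $Du\notin K_1^m$.
By Lemma~\ref{lem:noconst}, the $D$-constants of $M_1$ lie in $K_1$.
Let $F_1$ be the field of all $D$-constants of $\overline{\F(\Phi)}$.
It is linearly disjoint from $M_1$ over the constants of $K_1$, so $M_1$ and $K_1F_1$ are linearly disjoint over $K_1$.
But $D(\Phi^{-1}Y)=0$, so the entries of $Y$ lie in $K_1F_1$.
Hence $(u,z)$ still has transcendence degree $m$ over $K(Y)$.

(ii) Let $P=(P_\mu)$ be the reduced Gr\"obner basis of the ideal of $(u,z)$ in $K[U,Z]$, indexed by the leading monomials $\mu$.
Consider the finite-dimensional space of tuples whose entry at $\mu$ is a combination of divisors of monomials of $P_\mu$.
Every such divisor other than $\mu$ is standard, {\it i.e.}, outside the initial ideal.
The group $K^m\times(K^*)^m$ acts linearly on this space by
$$
((t,y)\cdot P)_\mu=P_\mu(U+t,yZ)/\mu(1,y).
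$$
These substitutions preserve leading monomials, so $Q=(t,y)\cdot P$ is the reduced Gr\"obner basis for $(u-t,z/y)$.
The Lie algebra acts by the commuting operators $T_i=\partial/\partial U_i$, which are nilpotent, and $R_i=Z_i\,\partial/\partial Z_i-\deg_{Z_i}\mu$, which are diagonal.

Let $D\in\Der(K)$ and $\xi\in K^m$, and put $\alpha=\xi-Dt$ and $\beta=\xi-Dy/y$. Writing $DQ$ for the coefficientwise derivative, we have
\begin{equation}\label{eq:ks}
Du=\xi\iff DQ+(\alpha\cdot T+\beta\cdot R)Q=0 .
\end{equation}
Indeed, $Du=\xi$ holds exactly when $D|_K$ extends to a derivation with $u-t\mapsto\alpha$ and $z_i/y_i\mapsto\beta_iz_i/y_i$.
This means that the entries of $DQ+(\alpha\cdot T+\beta\cdot R)Q$ lie in the ideal generated by $Q$.
They involve only standard monomials, so it means that they vanish.

We now choose $(t,y)$.
Let $q$ be the dimension of the orbit of $P$, and pick $q$ coordinates that are independent on its tangent space at $P$.
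They stay so on a dense open subset of the orbit.
The image of this subset in $K^q$ contains a non-empty Zariski open set, hence a point of $\C^q$.
Take $Q$ in this subset above such a point.
The $q$ chosen coordinates of $DQ$ are zero, so $DQ$ is tangent to the orbit only if $DQ=0$.
Separating nilpotent and diagonal parts, Eq.~\ref{eq:ks} becomes
$$
Du=\xi\iff DQ=0,\quad\alpha\in H_1,\quad\beta\in H_2,
$$
where $H_1=\{\alpha:(\alpha\cdot T)Q=0\}$ and $H_2=\{\beta:(\beta\cdot R)Q=0\}$.
Taking $D=0$ shows that $H_1\cap H_2=0$.

Write the identity as $\Pi_0+\Pi_1+\Pi_2$, with complementary projections defined over $\C(Q)$ such that $\Pi_1,\Pi_2$ have images $H_1,H_2$.
Put $\psi=t-\log y$, so that $D\psi=\beta-\alpha$.
Then $D\in\D_u$ if and only if $DQ=0$ and $\Pi_0D\psi=0$, and in that case $\alpha=-\Pi_1D\psi$.
These linear conditions on $D$ have coefficients in $K$, and $DQ=0$ implies $D\Pi_j=0$.
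So the kernel of the Jacobian of $(Q,\Pi_0\psi)$ is spanned by $\D_u$, and it annihilates $u-t+\Pi_1\psi$.
That Jacobian has rank $\rho$. Choose independent entries $v_1,\ldots,v_\rho$ of $(Q,\Pi_0\psi)$.
The constant rank theorem, applied to the holomorphic extensions, gives on some open set
$$
u=t-\Pi_1\psi+\varphi(v_1,\ldots,v_\rho)
$$
with $\varphi$ holomorphic.
\end{proof}

\section{Jeffreys frequency centroid\label{sec:jeffreys}}

We take as variables $x$ the free coordinates of $n\geq2$ histograms $h_1,\ldots,h_n\in\Delta_d$, and as base field
\begin{equation}\label{eq:K}
K=\overline{\C(x,\ \log h_j^i: 1\leq j\leq n,\ 1\leq i\leq d)}.
\end{equation}
Its elements have $0$-formulas, and towers over $K$ are stable under $\Der(K)$.
So Lemma~\ref{lem:tower} and Theorem~\ref{th:simple} give:

\begin{corollary}\label{cor}
Let $u$ be a simple system of rank $\rho$ over $K$, and let $f$ be an elementary function of $x$ and $u$.
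If $f$, or $Df$ for some $D\in\Der(K)$, lies in $M\setminus K$, then $f$ has arity $\rho$.
\end{corollary}

We check transcendence degrees near the {\em diagonal} $h_1=\cdots=h_n$.

\begin{lemma}\label{lem:diag}
Let $u_1,\ldots,u_m$ be analytic on a connected dense open subset of $\Delta_d^n$, and let $\gamma_1,\ldots,\gamma_m$ be real linear combinations of the $\log h_j^i$.
Suppose that $u-\gamma=o(\mbox{distance to the diagonal})$ near each diagonal point, and that $\nu\cdot(u-\gamma)\not\equiv0$ for all non-zero $\nu\in\Z^m$.
Then $\td(K(u,e^u)/K)\geq m$.
\end{lemma}

\begin{proof}
An integer relation modulo constants among the $u_i$ and the $nd$ logarithms can be written
$\nu\cdot(u-\gamma)=b_0+\sum_{j,i}b_{ji}\log h_j^i$.
The right side and its differential then vanish on the diagonal.
So $b_{ji}/h^i$ is independent of $i$, for all $j$ and all $h\in\Delta_d$.
This forces $b_{ji}=0$, then $b_0=0$ and $\nu=0$.
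By Ax's theorem, the logarithms together with $u$ and $e^u$ have transcendence degree at least $nd+m$ over $\C(x)$.
The logarithms account for at most $nd$.
\end{proof}

\begin{theorem}\label{th:jeffreys}
Fix $d\geq2$, $n\geq2$ and any positive weights.
As functions of the $n$ histograms, each bin $\tc^i$ of the Jeffreys frequency centroid, the multiplier $\lambda$, and the optimal value $\sum_j\pi_jJ(h_j,\tc)$ all have arity exactly $2d-2$.
\end{theorem}

\begin{proof}
Let $m=d-1$, $z_i=\tc^i/\tc^d$, $u_i=\log z_i$ and $\gamma_i=\log(g^i/g^d)$, so that $z_d=1$ and $u_d=\gamma_d=0$.
With $S=\sum_{i=1}^dz_i$ we have $\tc^i=z_i/S$, and Eq.~\ref{eq:kkt} reads
\begin{equation}\label{eq:sys}
u_i-u_l=\gamma_i-\gamma_l+S\Big(\frac{a^i}{z_i}-\frac{a^l}{z_l}\Big),\qquad 1\leq i,l\leq d .
\end{equation}
The objective has the positive definite Hessian $\mathrm{diag}(1/\tc^i+a^i/(\tc^i)^2)$ and tends to infinity at the boundary.
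So $u$ is analytic on $\Delta_d^n$ and is a system over $K$.

{\em The map $x\mapsto(a,\gamma)$ has generic rank $2d-2$.}
Clearly $a$ has rank $d-1$.
Move $h_1$ in the direction $v/\pi_1$ and $h_2$ in the direction $-v/\pi_2$, where $\sum_iv^i=0$.
Then $a$ is fixed, and $\log g^i$ has derivative $v^i/\sigma_i$ with $\sigma_i=(1/h_1^i-1/h_2^i)^{-1}$.
So $\gamma$ is stationary only if $v$ is a multiple of $\sigma$.
When $h_1$ tends to the first vertex, $\sum_i\sigma_i\to(1-1/h_2^1)^{-1}\neq0$, and near that vertex we get $v=0$.
For fixed $a$, Eq.~\ref{eq:sys} makes $\gamma\mapsto\tc$ a diffeomorphism. Hence the values of $(a,\tc)$ fill an open subset of $\Delta_d^2$.

{\em The $z_1,\ldots,z_m$ are algebraically independent over $K$.}
At a diagonal point we have $\tc=a=\tg=h$, and $a$ and $\tg$ have the same differential.
Linearizing Eq.~\ref{eq:kkt} gives $2(\dd\tc^i-\dd a^i)=-h^i\,\dd\lambda$.
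Summing over $i$ gives $\dd\lambda=0$, so $u-\gamma$ vanishes to second order on the diagonal.
For non-zero $\nu\in\Z^m$, put $\nu_d=-\sum_{i<d}\nu_i$. Then
\begin{equation}\label{eq:prod}
\nu\cdot(u-\gamma)=\sum_{i=1}^d\nu_i\frac{a^i}{\tc^i}=S\sum_{i=1}^d\frac{\nu_ia^i}{z_i},
\end{equation}
which does not vanish on an open set of pairs $(a,\tc)$.
Lemma~\ref{lem:diag} applies, and $u\in K(z)^m$ by Eq.~\ref{eq:sys}.

{\em The system is simple.}
Let $0<\mathrm{rank}\,\Lambda<m$. Choose a non-zero $\nu\in\Lambda$ and a non-zero $\eta\in\Z^m$ orthogonal to $\Lambda$.
Grade $K[z_1^{\pm1},\ldots,z_m^{\pm1}]$ by $\deg z_i=\eta_i$.
The factor $S$ has terms in two different degrees and the other factor in Eq.~\ref{eq:prod} is non-zero, so the product has terms in two different degrees.
Hence $\sum_i\eta_iz_i\,\partial/\partial z_i$ does not kill $\nu\cdot u$.
It does kill the field generated over $K$ by the monomials with exponents in $\Lambda$, which has transcendence degree $\mathrm{rank}\,\Lambda$.
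So $\nu\cdot u$ is transcendental over that field, which proves Eq.~\ref{eq:simple}.

{\em The rank is $2d-2$.}
Suppose $Du=\xi\in K^m$, and put $\xi_d=0$.
Apply $D$ to Eq.~\ref{eq:sys} and take the coefficient of the monomial $z_l/z_i$:
$$
Da^i=(\xi_i-\xi_l)\,a^i\qquad(i\neq l).
$$
Exchanging $i$ and $l$ shows that $D(a^ia^l)=0$.
Summing over $l\neq i$ gives $0=D(a^i(1-a^i))=(1-2a^i)Da^i$.
Thus $Da=0$, then $\xi=0$, and $D\gamma=0$ by Eq.~\ref{eq:sys}.
Conversely, $Da=0$ and $D\gamma=0$ imply $Du=0$.
So $\D_u$ is the kernel of the Jacobian of $(a,\gamma)$.

Since $\tc^i=z_i/S\notin K$, Corollary~\ref{cor} gives its arity.
By Eq.~\ref{eq:kkt}, each of $\lambda$ and $\tc^i$ is obtained from the other by a $1$-formula, so $\lambda$ also has arity $2d-2\geq2$.
Finally, the derivative of the optimal value with respect to $h_1^1$ is
$$
\pi_1\Big(\log\frac{h_1^1}{h_1^d}-u_1-\frac{z_1/h_1^1-1/h_1^d}{S}\Big).
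$$
As a rational function of $z$, it has a pole along $z_1=0$ coming from $u_1$. So it lies in $M\setminus K$, and Corollary~\ref{cor} applies again.
\end{proof}

In particular, the centroid with $d$ bins cannot be assembled from finitely many centroids with fewer bins, since those have arity at most $2d-4$.

\section{Arbitrary implicit exp-log functions\label{sec:general}}

Let $K_0=\overline{\C(x)}$.
An analytic function $f$ is an {\em implicit exp-log function} (also called exponentially algebraic~\cite{JK}) if $f\in M=\overline{K_0(u,e^u)}$ for some system $u$ over $K_0$.
This covers the non-singular solutions of equations built from arithmetic, $\exp$ and $\log$: introduce one unknown for each subexpression.

Choose such a system with the least possible length $m$.
The $u_i$ are $\Q$-independent modulo constants, since otherwise one could be dropped.
By Ax's theorem $\td(M/K_0)=m$, so the $\omega_i$ are a basis of $\Omega_{M/K_0}$.
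For a subspace $V\subset\Q^m$, put
$$
K_V=\overline{K_0(\nu\cdot u,\,z^\nu:\nu\in V\cap\Z^m)}.
$$
The independence of the $\omega_i$ gives $\td(K_V/K_0)\geq\dim V$. Call $V$ {\em tight} if equality holds.
In that case the functions $\nu\cdot u$, for $\nu$ in an integer basis of $V$, form a system over $K_0$, and $K_V$ is a base field.

Take a maximal chain $0=V_0\subsetneq\cdots\subsetneq V_s=\Q^m$ of tight subspaces, and write $K_j=K_{V_j}$.
Let $u^{(j)}$ list the functions $\nu\cdot u$ for integer vectors $\nu$ forming a basis of $V_j$ modulo $V_{j-1}$.
Then $u^{(j)}$ is a system over $K_{j-1}$, and it is simple because the chain is maximal.
We call the $u^{(j)}$ the {\em factors} of $f$.
The next lemma shows that a formula for $f$ must solve all of them.

\begin{lemma}\label{lem:hull}
Let $A$ be a base field with no proper $0$-step. If $f\in A$, then $M\subset A$.
\end{lemma}

\begin{proof}
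Let $V=\{\nu\in\Q^m:\nu\cdot u\in A\}$.
Adjoining an exponential or a primitive is a $0$-step, so an integer vector $\nu$ lies in $V$ if and only if $z^\nu\in A$.
In particular $K_V\subset A$.
Lemma~\ref{lem:ax}, applied to an integer basis of a complement of $V$, gives the first inequality in
$$
m-\dim V\leq\td(AM/A)\leq\td(M/K_V)\leq m-\dim V .
$$
Hence $V$ is tight, and $M$ is free from $A$ over $K_V$.
So $f\in M\cap A=K_V$, and the minimality of $m$ forces $V=\Q^m$.
\end{proof}

\begin{theorem}\label{th:general}
The arity of an implicit exp-log function equals the largest rank of its factors (and is $0$ if there is no factor).
\end{theorem}

\begin{proof}
The upper bound follows by applying Theorem~\ref{th:simple}(ii) to each factor in turn.
Conversely, suppose that $f$ has an $r$-formula.
Let $A$ be the union of all $r$-towers over $K_0$.
It is a base field with no proper $0$-step, and it contains $f$ by Lemma~\ref{lem:tower}.
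By Lemma~\ref{lem:hull}, each $u^{(j)}$ lies with its exponential in an $r$-tower over $K_0$, hence in one over $K_{j-1}$.
By Theorem~\ref{th:simple}(i), its rank is at most $r$.
\end{proof}

The factors also tell us when the Lambert function suffices, much as the composition factors of a Galois group do for radicals.

\begin{theorem}\label{th:lambert}
An implicit exp-log function has a formula using only {\rm (A)}, {\rm (L)} and branches of $W$ if and only if each factor $u^{(j)}$ of positive rank is a single function $u$ satisfying
\begin{equation}\label{eq:lambert}
e^{\nu u}=\kappa'(u-\kappa)^{t}
\end{equation}
for some non-zero integers $\nu,t$ and some $\kappa,\kappa'\in K_{j-1}$.
\end{theorem}

\begin{proof}
Factors of rank $0$ are solved by Theorem~\ref{th:simple}(ii).
Under Eq.~\ref{eq:lambert}, the function $w=-\frac{\nu}{t}(u-\kappa)$ satisfies $(we^w)^t=e^{\nu\kappa}(-\nu/t)^t/\kappa'$, so it is given by $W$.

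For the converse, consider towers made of $0$-steps and of steps $K\subset\overline{K(w)}$, where some $\varepsilon\in\F$ satisfies $w\varepsilon\in K^*$ and $\partial_s\varepsilon=\varepsilon\,\partial_sw$ for all $s$.
As in the previous proof, Lemma~\ref{lem:hull} places $K_j$ in such a tower over $K_{j-1}$.
Let $u=u^{(j)}$ have positive rank, and let $K$ be the last field of the tower that is free from $K_j$ over $K_{j-1}$.
By Theorem~\ref{th:simple}(i) the next step is not a $0$-step.
So it adjoins an element $w\notin K$ as above, which must be algebraic over $K(u,z)$.

The forms $\omega_i$ and $\dd\varepsilon/\varepsilon-\dd w$ are then too many to be independent.
Lemma~\ref{lem:ax} gives $z^\nu\varepsilon^t\in K$ for a non-zero integer vector $(\nu,t)$.
The element $\nu\cdot u+tw\in\overline{K(u,z)}$ has all its derivatives in $K$, so it lies in $K$ by Theorem~\ref{th:simple}(i).
We have $\nu\neq0$ because $w\notin K$, and $t\neq0$ because $\sum_i\nu_i\omega_i\neq0$.
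Both $\nu\cdot u$ and $z^\nu$ lie in $K(w)$, so by Eq.~\ref{eq:simple} the factor has length one.
Since $w\varepsilon\in K^*$, we obtain Eq.~\ref{eq:lambert} with $\kappa,\kappa'\in K$.

Finally, the derivation $\delta=\dd/\dd u$ of $K_j/K_{j-1}$ extends $K$-linearly, and gives $\nu\,\delta z/z=t/(u-\kappa)$.
Hence $\kappa\in K_j\cap K=K_{j-1}$, and then $\kappa'\in K_{j-1}$ as well.
\end{proof}

\section{Further applications and discussion\label{sec:appl}}

Two other symmetrizations of the Kullback-Leibler divergence are computed by a scalar search.
They are the Chernoff information and the capacity of the binary-input channel with rows $p,q\in\Delta_d$:
\begin{align*}
C(p,q)&=-\min_{0\leq\alpha\leq1}\log\sum_i(p^i)^\alpha(q^i)^{1-\alpha},\\
\mathrm{Cap}(p,q)&=\max_{0\leq t\leq1}\ t\,\KL(p:c)+(1-t)\,\KL(q:c),\qquad c=tp+(1-t)q .
\end{align*}
Both are elementary for $d=2$ (for the capacity, see~\cite{Mu}).

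\begin{theorem}\label{th:appl}
For $d\geq3$, both $C$ and $\mathrm{Cap}$ have arity exactly $2d-4$.
\end{theorem}

\begin{proof}
We use the field $K$ of Eq.~\ref{eq:K} for the pair $(p,q)$, with $N=2d-2$, $m=d-1$ and $z_d=1$.
The set $\{p\neq q\}$ is connected. On it the optimizers $\alpha$ and $t$ are non-degenerate interior critical points, hence analytic.
This non-degeneracy also makes the tuples $u$ below systems over $K$.
Second-order expansion shows that $\alpha,t\to1/2$ at the diagonal.
To check Eq.~\ref{eq:simple}, we fix $\Lambda$ and a non-zero $\eta\in\Z^m$ orthogonal to it.

{\em Chernoff information.}
Put $\ell_i=\log(p^i/q^i)$, $w_i=q^i\ell_i$, $\mu_i=\ell_i-\ell_d$ and $u_i=\alpha\mu_i$.
The optimality condition is $\sum_{i=1}^dw_iz_i=0$.
We have $\alpha\not\equiv1/2$, since $\sum_i\sqrt{p^iq^i}\,\ell_i$ has a positive limit when $p$ tends to a vertex.
So Lemma~\ref{lem:diag} applies with $\gamma=\mu/2$.
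Hence $(u,z)$ is a generic point over $K$ of the product of the line through $\mu$ and this affine hyperplane.

The only linear relation among the $\dd z_i/z_i$ has coefficient vector $(w_iz_i)_{i\leq m}$.
It is not in the span of $\Lambda$, because $\sum_{i\leq m}\eta_iw_iz_i\neq0$.
So the $z^\nu$ with $\nu\in\Lambda$ contribute $\mathrm{rank}\,\Lambda$ to Eq.~\ref{eq:simple}.
The $\nu\cdot u$ contribute one more, since $\nu\cdot\mu\neq0$ for $\nu\neq0$. The system is simple.

Differentiating the equations of the line and the hyperplane shows that $Du\in K^m$ if and only if
$$
D\ell_i=\kappa\ell_i+\kappa_0,\qquad Dw_i/w_i=\theta_0-\theta\ell_i\qquad(1\leq i\leq d)
$$
for some $\kappa,\kappa_0,\theta,\theta_0\in K$, and then $Du=\theta\mu$.
These four parameters determine $(Dp,Dq)$ injectively, and are subject only to $\sum_iDp^i=\sum_iDq^i=0$.
For $\kappa=\kappa_0=0$ the two constraints read
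\begin{equation}\label{eq:two}
\theta_0-\theta\,\KL(p:q)=0,\qquad\theta_0+\theta\,\KL(q:p)=0,
\end{equation}
and they are independent because $J(p,q)\neq0$.
Thus $\dim\D_u=2$ and $\rho=2d-4$.

Since $d\geq3$, some $D\neq0$ kills all $\ell_i$, and then $DC=-\sum_iz_iDq^i/\sum_iz_iq^i$.
If this lay in $K$, then $Dq$ would be a combination of $q$ and $w$, and Eq.~\ref{eq:two} would give $D=0$.
Corollary~\ref{cor} applies.

{\em Capacity.}
Put $b=p-q$, $s_i=q^i/b^i$ and $u_i=\log(c^i/c^d)$, so that $c^i=b^i(s_i+t)$.
The optimality condition is $\sum_{i\leq m}b^iu_i=H$, where $H=\sum_i(p^i\log p^i-q^i\log q^i)$.
Take $\gamma_i=\frac12\log\frac{p^iq^i}{p^dq^d}$.
When $p$ tends to a point with exactly one empty bin, $t$ has a limit in $(0,1)$ and $u$ stays bounded.
For $\nu\neq0$, a suitable choice of that bin makes $\nu\cdot\gamma$ unbounded.
By Lemma~\ref{lem:diag}, $(u,z)$ is a generic point of the product of the above hyperplane and the curve parametrized by $t$.

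As $\sum_{i\leq m}\eta_ib^i\neq0$, the $\nu\cdot u$ with $\nu\in\Lambda$ contribute $\mathrm{rank}\,\Lambda$ to Eq.~\ref{eq:simple}.
The $s_i$ are distinct, so $z^\nu$ is a non-constant rational function of $t$ for $\nu\neq0$, and contributes one more. The system is simple.

Suppose $Du=\xi\in K^m$, and put $\xi_d=0$.
The hyperplane gives $Db=\kappa b$ with $\kappa\in K$, and $b\cdot\xi=DH-\kappa H$.
The curve gives $Ds_i+Dt=(\xi_i+y)(s_i+t)$, with $y\in M$ independent of $i$.
Subtracting the equation for $i=d$ shows that $y\in K+Kt$. Comparing coefficients of $t$ then gives
$$
\xi_i=A(s_i-s_d),\qquad Ds_i=As_i^2+Bs_i+E\qquad(A,B,E\in K).
$$
Conversely these conditions imply $Du=\xi$, with $Dt=-At^2+Bt-E$.
So $\D_u$ is parametrized by $(\kappa,A,B,E)$, injectively since $d\geq3$, subject to $\sum_iDq^i=0$ and $b\cdot\xi=DH-\kappa H$.
The vector $(0,0,1,0)$ violates the first constraint.
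The vector $(0,0,0,1)$ satisfies the first and violates the second, since it gives $\xi=0$ and $DH=J(p,q)$.
Thus $\dim\D_u=2$ and $\rho=2d-4$.

Finally, $\partial\,\mathrm{Cap}/\partial p^1=t\,(\log(p^1/p^d)-u_1)$.
This is not in $K$, because $t$ and $u_1$ are algebraically independent over $K$. Corollary~\ref{cor} applies.
\end{proof}

The lower bounds hold on every open set, so restricting to histograms that are close to each other does not help.
They concern finite formulas in the inputs. They do not address infinite series or individual numerical values.
They also cannot extend to definite integrals over an extra variable, since the argument principle writes $\lambda$ locally as a contour integral involving $W$.
Since algebraic steps are free in our model, nothing follows for the algebraic form of Hilbert's thirteenth problem.

\section{Conclusion\label{sec:concl}}

We obtained two main results:
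(1) every finite formula for the Jeffreys frequency centroid needs a special function of $2d-2$ variables, whereas one variable is enough for positive histograms, and
(2) for any implicit exp-log function, the simple factors determine both the number of variables needed and whether the Lambert function suffices.
The first result explains why frequency centroids are handled by iteration or by proxies~\cite{Ve,NN,N13,N24}.
The same obstruction holds for the Chernoff information and for the capacity of binary-input channels as soon as there are three letters.

\end{document}
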